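\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\DeclarePairedDelimiter\iprod{\langle}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{Sharp Residual Bounds and the Exact Dual Step-Size Threshold of PDHG
for Nonconvex Relaxations of Binary Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case long-run residual of the unmodified primal-dual hybrid gradient (PDHG) method for a smooth, $\ell$-weakly convex objective over $[0,1]^n$ with linear equality and inequality constraints. For this iteration, Wei and Liang proved an estimate that does not tend to zero. We show that the exact threshold for convergence is $\tau_2\sigma^2>\ell$, where $\tau_2$ is the dual step size and $\sigma$ is the smallest singular value of a basis of the constraint matrix. Above the threshold, and for an explicit range of primal step sizes $\tau_1$, the best residual is $o(N^{-1/2})$ without any constraint qualification, and the iterates converge linearly for quadratic objectives. At or below it, every constraint matrix admits an instance on which the method oscillates forever. We also quantify this failure. The mean weighted squared residual is always $O(1/N+\ell n)$. Under Slater's condition with radius $d$ and $\tau_2d^2\gtrsim\ell n$, the term $\ell n$ is multiplied by $\tau_1G^2/(\tau_2d^2)$, where $G$ bounds the gradient. Explicit instances attain both limiting values up to absolute constants.
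\end{abstract}

\section{Introduction}

The primal-dual hybrid gradient (PDHG) method \cite{CP} needs only matrix-vector products and coordinatewise projections, which has made it a standard engine for linear programming on GPUs \cite{LY}. The same features make it attractive for discrete problems, but the penalties that promote integrality destroy the convexity on which its theory rests. Wei and Liang \cite{WL} use PDHG to guide a sampling method for binary integer programs (BIPs). They apply it to the relaxation
\begin{equation}\label{eq:prob}
\min_{x\in[0,1]^n}\bigl\{f(x)\ \big|\ (Kx+r)_j\le 0\ \ (j\le m_1),\quad (Kx+r)_j=0\ \ (m_1<j\le m)\bigr\},
\end{equation}
where $K\in\R^{m\times n}$ and the objective carries a binary penalty $\rho\ge0$:
\begin{equation}\label{eq:quad}
f(x)=\iprod{x,Qx}+\iprod{c,x}+\rho\iprod{x,\one-x}.
\end{equation}

Let $\tau_1,\tau_2$ be the primal and dual step sizes, and let $s_k^x,s_k^y$ be the stationarity residuals at iteration $k$. The guarantee in \cite[Theorem~2]{WL} for nonconvex $f$ reads
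\begin{equation}\label{eq:old}
\min_{k\le N}\bigl(\|s_k^x\|+\|s_k^y\|\bigr)\le 2\sqrt{CB_N},\qquad
B_N=\frac{\Delta\Phi_N}{N}+\frac{2}{\tau_1N}\sum_{k=1}^N\|x_{k-1}\|^2+4\tau_2\|r\|^2 .
\end{equation}
Here $C\ge1/\tau_1+1/\tau_2$ depends on the step sizes and $\|K\|$, and $\Delta\Phi_N$ is the decrease of the Lagrangian over $N$ iterations. The last two terms of $B_N$ need not decay and can be of order $n/\tau_1+\tau_2\|r\|^2$. This leaves two questions open: for which step sizes do the residuals vanish, and how large can they remain otherwise?

We answer both in terms of $R_k:=\tau_1\|s_k^x\|^2+\tau_2\|s_k^y\|^2$. Since
\begin{equation}\label{eq:cs}
\|s_k^x\|+\|s_k^y\|\le\sqrt{(1/\tau_1+1/\tau_2)R_k},
\end{equation}
any bound on $\frac1N\sum_{k\le N}R_k$ can replace $B_N$ in \eqref{eq:old}. We call the upper limit of this mean, as $N\to\infty$, the \emph{residual floor}.

\subsection{Related Literature}

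\paragraph{PDHG without convexity.}
The variant with an explicit gradient step is due to Condat \cite{Condat} and V\~u \cite{Vu}, who treat convex problems. Nonconvex analyses typically assume compensating strong convexity \cite{MSMC,SBMS}, a weak Minty solution \cite{ELP}, or sharpness together with a nearby starting point \cite{BTS}. Problem \eqref{eq:prob} need not have any of these properties. Atenas and Solodov \cite{AS} allow very general functions, but send the dual step size to infinity.

\paragraph{Modified primal-dual methods.}
Zhang and Luo \cite{ZL1,ZL2} observed that linearized augmented Lagrangian iterations can oscillate over a box, and stabilized them with an averaged proximal center. Their method has complexity $O(\epsilon^{-2})$, with a Hoffman-type constant, and converges linearly on quadratic programs. Under Slater's condition, accelerated inner loops give $\tilde O(\epsilon^{-5/2})$ without such a constant \cite{KMM}; see \cite{ZXS} for tight bounds in the related minimax setting. The GPU solver of Chen and Lu \cite{CL} applies PDHG to convexified subproblems. All of these methods change the iteration.

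\paragraph{Fixed penalties with classical multiplier updates.}
The dual step size of PDHG acts as a penalty parameter. Convergence with a large fixed penalty is known for equality constraints without a box \cite{HHZ,LDWW}. The closest result is that of Lin, Yang, Chen and Ma \cite{LYCM}. They prove $O(\epsilon^{-2})$ complexity for exact and single-gradient-step ADMM with two nonsmooth blocks, for all sufficiently large fixed penalties, under a local error bound called graph subtransversality. We therefore claim neither the exponent $\epsilon^{-2}$ nor the principle that a large fixed penalty can suffice. To our knowledge, the exact threshold in the presence of bounds and inequalities is new, as are the sharp residual floors below it.

\paragraph{Proof techniques.}
Adding twice a duality gap to the Lagrangian is an idea of \cite{ZL1}. Potentials containing squared residuals appear in \cite{HHZ,LYCM}, and \cite{LYCM} controls dual ascent through summation by parts. The Lipschitz dependence of linear programs on their right-hand sides is classical \cite{Hoffman,MS,Li}. Our linear rate follows the error-bound argument of Luo and Tseng \cite{LT}. The step that produces the exact constant is to evaluate a linear programming gap at a cost vector halfway between the negative gradient and the current normal vector.

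\subsection{Contributions}

Let $\ell$ be the weak convexity modulus of $f$, and let $\sigma$ be the constant defined in \eqref{eq:sigma}. All results concern the iteration analyzed in \cite{WL}, without modification.
\begin{itemize}
\item \emph{The optimal floor for every feasible instance.}
Under the step-size conditions of \eqref{eq:old}, the floor is at most $24\ell n$ (Theorem~\ref{thm:general}). It can be as large as $\ell n/8$ (Theorem~\ref{thm:lower}).

\item \emph{The exact threshold for convergence.}
Given $K$ and $\tau_2$, some admissible $\tau_1$ makes the residuals vanish on all instances if and only if $\tau_2\sigma^2>\ell$ (Corollary~\ref{cor:iff}). Then $\sum_kR_k$ has an explicit finite bound, and the whole sequence converges linearly for the objective \eqref{eq:quad} (Theorem~\ref{thm:threshold}).

\item \emph{The optimal floor under Slater's condition.}
The constant $\sigma$ can be exponentially small. Theorem~\ref{thm:slater} gives a floor that is independent of $\sigma$ and tight up to an absolute constant. It yields an $O(N^{-1/4})$ rate for step sizes that depend on the horizon.
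\end{itemize}

Norms are Euclidean or spectral. We write $K_{JI}$ for the submatrix with rows $J$ and columns $I$, $\bar I$ for the complement of $I$, and $\Pi_S$ and $N_S$ for the projection onto and the normal cone of a convex set $S$. Section~\ref{sec:frame} states the upper bounds, and Section~\ref{sec:tight} gives the matching instances. Section~\ref{sec:steps} discusses the choice of step sizes, and Section~\ref{sec:conc} concludes. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{PDHG Framework}\label{sec:frame}

Let $X=[0,1]^n$, $Y=\R_+^{m_1}\times\R^{m-m_1}$ and $Y^\circ=\R_-^{m_1}\times\{0\}$. For $w\in\R^m$, define
\[
P(w):=\{x\in X\mid Kx+r-w\in Y^\circ\},\qquad W:=\{w\mid P(w)\ne\emptyset\}.
\]
The set $W$ is convex, and $P(0)$ is the feasible region of \eqref{eq:prob}.

We assume throughout that $K\ne0$ and $P(0)\ne\emptyset$. The function $f:\R^n\to\R$ has an $L$-Lipschitz gradient with $L>0$, and $f+\frac\ell2\|\cdot\|^2$ is convex for some $\ell\in[0,L]$. For \eqref{eq:quad}, one may take $L=2(\|Q\|+\rho)$ and $\ell=2\max\{\rho-\lambda_{\min}(Q),0\}$. Set $G:=\max_X\|\nabla f\|$.

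Starting from any $x_{-1}=x_0\in X$ and $y_0\in Y$, PDHG \cite[Algorithm~2]{WL} computes
\begin{equation}\label{eq:pdhg}
\begin{aligned}
y_k&=\Pi_Y\bigl(y_{k-1}+\tau_2(K(2x_{k-1}-x_{k-2})+r)\bigr),\\
x_k&=\Pi_X\bigl(x_{k-1}-\tau_1(\nabla f(x_{k-1})+K^\top y_k)\bigr).
\end{aligned}
\end{equation}
We always impose the step-size conditions under which \eqref{eq:old} was derived:
\begin{equation}\label{eq:steps}
\tau_1\tau_2\|K\|^2\le\tfrac12,\qquad \tau_1L\le\tfrac12 .
\end{equation}
With $u_k:=x_k-x_{k-1}$ and $g_k:=\nabla f(x_k)$, the analysis uses the following quantities for $k\ge1$.
\begin{align*}
\text{Auxiliaries:}\quad& v_k=-u_k/\tau_1-g_{k-1},\qquad w_k=(y_k-y_{k-1})/\tau_2+K(u_k-u_{k-1}).\\
\text{Residuals:}\quad& s_k^x=g_k+v_k,\qquad s_k^y=-w_k.\\
\text{Scaled vectors:}\quad& p_k=u_k/\sqrt{\tau_1},\qquad q_k=\sqrt{\tau_2}\,w_k,\qquad \gamma_k=\sqrt{\tau_1}\,(g_k-g_{k-1}).\\
\text{Scaled data:}\quad& \tilde K=\sqrt{\tau_1\tau_2}\,K,\qquad \eta=\|\tilde K\|,\qquad \alpha=\tau_1L,\qquad\beta=\tau_1\ell.\\
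\text{Energy:}\quad& E_k=\|p_k\|^2+\|q_k\|^2.
\end{align*}
The residuals are exactly those of \cite{WL}. Since $\sqrt{\tau_1}s_k^x=\gamma_k-p_k$ and $\|\gamma_k\|\le\frac12\|p_k\|$,
\begin{equation}\label{eq:RE}
R_k\le\tfrac94\|p_k\|^2+\|q_k\|^2\le\tfrac94E_k .
\end{equation}

Call a tuple $(x,y,v,w)$ with $x\in X$ and $y\in Y$ \emph{compatible} if
\[
v-K^\top y\in N_X(x),\qquad Kx+r-w\in N_Y(y).
\]
The optimality conditions of the projections in \eqref{eq:pdhg} say that $(x_k,y_k,v_k,w_k)$ is compatible for every $k\ge1$. A pair $(x_*,y_*)$ is a KKT pair of \eqref{eq:prob} exactly when $(x_*,y_*,-\nabla f(x_*),0)$ is compatible. Such a pair exists because \eqref{eq:prob} has a minimizer and its constraints are linear.

\subsection{Residual Analysis for General Instances}

The first bound needs no further assumption. Its proof adds a weak convexity term to the distance argument used for convex problems in \cite{CP,WL}.

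\begin{theorem}\label{thm:general}
Let $(x_*,y_*)$ be any KKT pair, and let $\Delta_0:=\frac{\|x_0-x_*\|^2}{2\tau_1}+\frac{\|y_0-y_*\|^2}{2\tau_2}$. Then, for every $N\ge1$,
\[
\frac1N\sum_{k=1}^NR_k\le24\Bigl(\frac{\Delta_0}N+\ell n\Bigr).
\]
\end{theorem}

This floor is independent of the step sizes and of $r$. It disappears at $\ell=0$, where the theorem recovers the $O(N^{-1/2})$ rate of the convex case.

\subsection{Potential Function Analysis}

Smaller floors depend on the geometry of the constraints. Call $(J,I)$ a \emph{basis} if $J$ contains all equality rows, $I\neq\emptyset$, and $K_{JI}$ has linearly independent columns. Define
\begin{equation}\label{eq:sigma}
\sigma:=\min\{\sigma_{\min}(K_{JI})\mid (J,I)\text{ is a basis}\}\in(0,\|K\|].
\end{equation}
We say that \emph{Slater's condition holds with radius} $d\in(0,2\sqrt n\|K\|]$ if $W$ contains every vector of norm at most $d$ in its linear span. Such a $d$ exists whenever some feasible point in the interior of $X$ satisfies the inequalities strictly. If there are only inequalities, a point of $X$ with slack $d$ in every row suffices.

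Both constants enter through the linear programming value function
\[
\varphi(v,w):=\max_{x\in P(w)}\iprod{v,x}\qquad(v\in\R^n,\ w\in W),
\]
which is convex in $v$ and concave in $w$.

\begin{proposition}\label{prop:value}
The value function has the following properties.
\begin{enumerate}
\item[(a)] If $(x,y,v,w)$ is compatible, then $x\in P(w)$ and $\varphi(v,w)=\iprod{v,x}$. Moreover, for $w'\in W$ and $x'\in P(w')$,
\[
\iprod{v,x'-x}\le\varphi(v,w')-\varphi(v,w)\le\iprod{y,w'-w}.
\]
\item[(b)] For $w,w'\in W$, the function $\varphi(\cdot,w)-\varphi(\cdot,w')$ vanishes at $0$ and is Lipschitz with constant $\min\{\sqrt n,\ \|w-w'\|/\sigma\}$.
\item[(c)] Under Slater's condition with radius $d$, the function $\varphi(v,\cdot)$ is $(2\sqrt n\|v\|/d)$-Lipschitz on $\{w\in W\mid\|w\|\le d/2\}$.
\end{enumerate}
\end{proposition}

We track three quantities: the energy $E_k$, an augmented Lagrangian $A_k$, and a gap $\Gamma_k$. Given reference sequences $\tilde v_k\in\R^n$ and $\tilde w_k\in W$, put
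\[
A_k:=f(x_k)+\iprod{y_k,w_k}+\tfrac12\|q_k\|^2,\qquad
T_k:=\varphi(\tilde v_k,w_k)-\varphi(\tilde v_k,\tilde w_k),\qquad
\Gamma_k:=T_k-\iprod{y_k,w_k}.
\]
In one-step estimates, we drop the index $k\ge1$ and mark the index $k+1$ by a prime. We also write
\[
\Delta p=p'-p,\qquad \Delta q=q'-q,\qquad z=(y'-y)/\sqrt{\tau_2}=q'-\tilde K\Delta p .
\]

\begin{proposition}\label{prop:step}
Let $S:=\iprod{\gamma,p}+\beta\|p\|^2$ and $e:=T'-T+\varphi(v,w)-\varphi(v,w')$. Then $S\ge0$, $\|\gamma\|^2\le\alpha S+\beta^2\|p\|^2$, and
\begin{align}
E'-E&\le-\|\Delta p\|^2-\|\Delta q\|^2+2\eta\|\Delta p\|\|\Delta q\|-2\iprod{\gamma,\Delta p}-2S+2\beta\|p\|^2\label{eq:E1}\\
&\le-\tfrac16\|\Delta p+\gamma\|^2-\tfrac16\|\Delta q\|^2-\tfrac1{20}\|\Delta p\|^2+\beta(2+4\beta)\|p\|^2,\label{eq:E2}\\
A'-A&\le-(1-\tfrac\alpha2)\|p'\|^2+\iprod{z,q'}+\tfrac12\|\tilde K\Delta p\|^2,\label{eq:A}\\
\Gamma'-\Gamma&\le-\iprod{z,q'}+e.\label{eq:Gam}
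\end{align}
\end{proposition}

The dual ascent $\iprod{z,q'}$ raises $A$ and lowers $\Gamma$ by the same amount. By Proposition~\ref{prop:value}, the error $e$ is controlled by differences of consecutive residuals, which the energy dissipates. We therefore use the potential
\[
V_k:=\omega A_k+2\Gamma_k+\frac{\kappa}{\mu^2}E_k+\chi\|p_k\|^2,
\]
where, for a constant $\nu\in(0,\|K\|]$,
\[
\mu:=\nu\sqrt{\tau_1\tau_2}\le\eta,\qquad \theta:=\frac{\ell}{\tau_2\nu^2}=\frac\beta{\mu^2}.
\]
We consider three regimes.
\begin{enumerate}
\item[(I)] $\nu=\sigma$, $\theta<1$, and $\max\{\eta^2,\alpha\}\le\zeta^2$, where $\zeta:=(1-\theta)/20$.
\item[(II)] $\nu=\sigma$ and $\theta\le1/50$.
\item[(III)] Slater's condition holds with radius $d$, $\nu=d/(2\sqrt n)$, and $0<\theta\le1/400$.
\end{enumerate}
The parameters of the potential are listed below, with $B$ the ball of radius $d/2$ about the origin. They are used only in the analysis.
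\begin{center}
\begin{tabular}{lccccc}
\toprule
Regime&$\tilde v_k$&$\tilde w_k$&$\omega$&$\kappa$&$\chi$\\
\midrule
(I)&$v_k+u_k/(2\tau_1)$&$0$&$1+\theta/2$&$(1+3\zeta)/2$&$1/2+\theta+4.6\,\zeta$\\
(II)&$v_k$&$0$&$1$&$12$&$1/2$\\
(III)&$v_k$&$\Pi_B(w_k)$&$1$&$1/(9\theta)$&$1/2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{proposition}\label{prop:pot}
Define the following constant, which is known after one iteration:
\[
D(\nu,\kappa):=2\sqrt n\,G+|\iprod{y_1,w_1}|+\frac{6\tau_1G^2+(\kappa+2)E_1}{\tau_1\tau_2\nu^2}.
\]
Then, for every $k\ge1$:
\begin{enumerate}
\item[(a)] $V_{k+1}-V_k\le-\frac{1-\theta}4E_{k+1}$ in regimes (I) and (II);
\item[(b)] $V_{k+1}-V_k\le-\frac14E_{k+1}+120\,\theta\tau_1G^2$ in regime (III);
\item[(c)] $V_1-V_k+\frac14E_1\le D(\nu,\kappa)$ in all three regimes.
\end{enumerate}
\end{proposition}

\subsection{Convergence above the Threshold}

Regimes (I) and (II) remove the floor. This is our main result.

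\begin{theorem}\label{thm:threshold}
Let $\theta:=\ell/(\tau_2\sigma^2)<1$, and assume that
\[
\max\{\tau_1\tau_2\|K\|^2,\ \tau_1L\}\le\frac{(1-\theta)^2}{400}\qquad\text{or}\qquad\theta\le\frac1{50}.
\]
Then, from every starting point,
\begin{equation}\label{eq:sum}
\sum_{k=1}^\infty R_k\le\frac{9D(\sigma,12)}{1-\theta}.
\end{equation}
In particular, $(s_k^x,s_k^y)\to0$ and $\min_{k\le N}(\|s_k^x\|+\|s_k^y\|)=o(N^{-1/2})$. If $f$ is quadratic, then $(x_k,y_k)$ converges R-linearly to a KKT pair of \eqref{eq:prob}, and $R_k\to0$ R-linearly.
\end{theorem}

The theorem assumes no Slater point, rank condition, strict complementarity, or bound on the multipliers. Its step-size conditions do not involve $r$, the linear part of $f$, or the starting point.

\subsection{Residual Analysis under Slater's Condition}

When $\sigma$ is very small, the threshold may be out of practical reach. Regime (III) then gives a bound in which $\sigma$ does not appear.

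\begin{theorem}\label{thm:slater}
Suppose that $\ell>0$, that Slater's condition holds with radius $d$, and that $\tau_2d^2\ge1600\,\ell n$. Let $D:=D(\nu,\kappa)$ with the parameters of regime (III). Then, for every starting point and every $N\ge1$,
\[
\frac1N\sum_{k=1}^NR_k\le\frac{9D}N+4320\,\ell n\,\frac{\tau_1G^2}{\tau_2d^2}.
\]
If $x_0\in P(0)$ and $y_0=0$, then $D\le2\sqrt n\,G+G^2/\ell$.
\end{theorem}

\section{Tightness of the Bounds}\label{sec:tight}

The threshold and both floors are attained by objectives of the form \eqref{eq:quad} with $Q=0$. In these instances, the binary penalty is the only source of nonconvexity.

\begin{theorem}\label{thm:lower}
Let $\tau_1,\tau_2>0$. In each case below, there are a feasible instance of \eqref{eq:prob}--\eqref{eq:quad} with $Q=0$ that satisfies \eqref{eq:steps} and a starting point with the stated properties.
\begin{enumerate}
\item[(a)] Let $K\neq0$ be any matrix with $\tau_1\tau_2\|K\|^2\le\frac12$, with any division into inequality and equality rows. The instance has this matrix and $2\rho=\tau_2\sigma^2$, and $\inf_{k\ge1}R_k>0$.
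\item[(b)] Let $n\ge1$ and $0<\ell\le1/(2\tau_1)$. The instance has $2\rho=\ell$ and a Slater radius $d$ with $\tau_2d^2=\ell n/4$, and $R_k\ge\ell n/8$ for all $k\ge1$.
\item[(c)] Let $n$ be even, $0<\ell n\le\tau_2d^2\le n/(16\tau_1)$, and $\bar G\ge\ell\sqrt n$. The instance has $2\rho=\ell$, Slater radius $d$ and $G\le\bar G$, and
\[
R_k\ge\frac{\ell n}{256}\min\Bigl\{1,\ \frac{\tau_1\bar G^2}{\tau_2d^2}\Bigr\}\qquad\text{for all }k\ge1.
\]
\end{enumerate}
\end{theorem}

Part (b) matches the floor in Theorem~\ref{thm:general}. Letting $\tau_1\to0$ in (b) also shows that the requirement $\tau_2d^2\gtrsim\ell n$ in Theorem~\ref{thm:slater} can be relaxed by at most a constant factor. Part (c) matches the smaller of the floors in Theorems~\ref{thm:general} and~\ref{thm:slater}. The objective in (a) is $\ell$-weakly convex and $L$-smooth whenever $\tau_2\sigma^2\le\ell\le L$, so (a) and Theorem~\ref{thm:threshold} give the following characterization.

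\begin{corollary}\label{cor:iff}
Fix $K\ne0$, $m_1$, $0<\ell\le L$, and $\tau_2>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $\tau_1>0$ satisfying \eqref{eq:steps}, we have $R_k\to0$ for every $L$-smooth, $\ell$-weakly convex $f$, every $r$ with $P(0)\neq\emptyset$, and every starting point.
\item[(ii)] $\tau_2\sigma^2>\ell$.
\end{enumerate}
\end{corollary}

\section{Step-Size Selection}\label{sec:steps}

\paragraph{Dependence on the binary penalty.}
For a linear BIP, $\ell=2\rho$, and the threshold reads $\tau_2>2\rho/\sigma^2$. To retain a worst-case guarantee, the dual step size must therefore grow in proportion to $\rho$. Reducing $\tau_1$ alone does not help.

\paragraph{Structured constraints.}
For a single knapsack row, $\sigma$ is the smallest absolute value of a nonzero weight. If $K$ is totally unimodular, each basis contains a nonsingular $|I|\times|I|$ submatrix whose inverse has entries in $\{0,\pm1\}$. Hence $\sigma\ge1/\min\{m,n\}$, and any $\tau_2\ge50\,\ell\min\{m,n\}^2$ is covered by Theorem~\ref{thm:threshold}.

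\paragraph{Step sizes that do not use $\sigma$.}
Assume Slater's condition and $\ell>0$, and start from $x_0\in P(0)$ and $y_0=0$. Given a horizon $N$, take $\tau_2=\sqrt N$ and $\tau_1=1/(2\sqrt N\|K\|^2)$. Theorem~\ref{thm:slater} applies once $\sqrt N\ge\max\{1600\,\ell n/d^2,\ L/\|K\|^2\}$. Together with \eqref{eq:cs}, it gives
\[
\min_{k\le N}\bigl(\|s_k^x\|+\|s_k^y\|\bigr)=O(N^{-1/4}),
\]
with a constant independent of $\sigma$. This is slower than the multi-loop method of \cite{KMM}, but it requires no change to \eqref{eq:pdhg}.

\section{Conclusion}\label{sec:conc}

The nonvanishing term in the estimate of Wei and Liang cannot be removed for all step sizes. Its correct worst-case order is $\ell n$ in general, and $\ell n\min\{1,\tau_1G^2/(\tau_2d^2)\}$ under Slater's condition with $\tau_2d^2\gtrsim\ell n$. A suitable primal step size eliminates it exactly when $\tau_2\sigma^2>\ell$.

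Three questions remain. First, for $1/50<\theta<1$ our proof needs a smaller $\tau_1$ than \eqref{eq:steps} permits, and we do not know whether this restriction is necessary. Second, the analysis assumes fixed step sizes and a fixed penalty, so it does not cover adaptive rules. Third, the limit in Theorem~\ref{thm:threshold} may be fractional. Conditions that make it binary would connect these results to the sampling guarantees of \cite{WL}.

\appendix
\section{Mathematical Proofs}\label{sec:proofs}

We first record two elementary facts. Let $(x,y,v,w)$ be compatible. Since $N_Y(y)=Y^\circ\cap y^\perp$, we have $x\in P(w)$ and $\iprod{y,Kx+r}=\iprod{y,w}$. Every $x'\in P(w')$ satisfies $\iprod{y,Kx'+r}\le\iprod{y,w'}$, so
\begin{equation}\label{eq:basic}
\iprod{v,x'-x}\le\iprod{y,K(x'-x)}\le\iprod{y,w'-w}.
\end{equation}
Adding the two instances of \eqref{eq:basic} for a pair of compatible tuples gives
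\begin{equation}\label{eq:mono}
\iprod{v'-v,x'-x}\ge\iprod{y'-y,w'-w}.
\end{equation}
Next, $F(x):=\nabla f(x)+\ell x$ is the gradient of a convex $(L+\ell)$-smooth function. It is therefore cocoercive:
\begin{equation}\label{eq:coco}
\|F(x)-F(x')\|^2\le(L+\ell)\iprod{F(x)-F(x'),x-x'}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Applying \eqref{eq:mono} to the $k$th iterate and the KKT pair, we obtain
\[
\frac1{\tau_1}\iprod{u_k,x_k-x_*}+\iprod{y_k-y_*,w_k}\le-\iprod{g_{k-1}-\nabla f(x_*),x_k-x_*}.
\]
By \eqref{eq:coco} and Young's inequality, $\iprod{F(x_{k-1})-F(x_*),x_k-x_*}\ge-\frac{L+\ell}4\|u_k\|^2$. In addition,
\[
\iprod{x_{k-1}-x_*,x_k-x_*}=\bigl\|\tfrac12(x_{k-1}+x_k)-x_*\bigr\|^2-\tfrac14\|u_k\|^2\le n-\tfrac14\|u_k\|^2 .
\]
Thus the right-hand side of the first display is at most $\frac L4\|u_k\|^2+\ell n\le\frac18\|p_k\|^2+\ell n$.

As in \cite{WL}, set $y^k:=y_k+\tau_2Ku_k$, so that $y^0=y_0$ and $y^k-y^{k-1}=\tau_2w_k$. Let $H_k:=\|x_k-x_*\|^2/\tau_1+\|y^k-y_*\|^2/\tau_2$. Twice the left-hand side of the first display equals $H_k-H_{k-1}+E_k-2\iprod{\tilde Kp_k,q_k}$. Hence
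\[
H_k-H_{k-1}+\tfrac34\|p_k\|^2+\|q_k\|^2-\sqrt2\,\|p_k\|\|q_k\|\le2\ell n .
\]
Because $\frac9{16}\cdot\frac{11}{12}\ge\frac12$, we have $\sqrt2\|p_k\|\|q_k\|\le\frac9{16}\|p_k\|^2+\frac{11}{12}\|q_k\|^2$. Together with \eqref{eq:RE}, this gives $H_k-H_{k-1}+R_k/12\le2\ell n$. Summing over $k$ and using $H_0=2\Delta_0$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
(a) Taking $w'=w$ in \eqref{eq:basic} shows that $\varphi(v,w)=\iprod{v,x}$. Maximizing \eqref{eq:basic} over $x'\in P(w')$ gives the rest.

(b) Every edge of every polytope $P(w)$ is parallel to the one-dimensional null space of some set of rows of $K$ and of the identity matrix. There are finitely many such lines. Fix a vector $v$ that is orthogonal to none of them; almost every $v$ has this property. Then $\iprod{v,\cdot}$ has a unique maximizer $x(w)$ on each nonempty $P(w)$, and it is a vertex.

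Let $I$ index the fractional coordinates of $x(w)$, and let $J$ index the rows in which $Kx(w)+r-w$ vanishes. Since $x(w)$ is a vertex, either $I=\emptyset$, or $(J,I)$ is a basis and
\[
x(w)_I=K_{JI}^{+}\bigl(w_J-r_J-K_{J\bar I}\,x(w)_{\bar I}\bigr),\qquad x(w)_{\bar I}\in\{0,1\}^{\bar I},
\]
where $K_{JI}^+$ is the pseudoinverse. Thus $x(\cdot)$ agrees at each point with one of finitely many affine maps, each of which is $(1/\sigma)$-Lipschitz.

The map $x(\cdot)$ is continuous on the segment $[w,w']$. Indeed, suppose that $w^i\to\hat w$ on this segment and $x(w^i)\to\hat x$. Then $\hat x\in P(\hat w)$. A finite concave function on a segment is lower semicontinuous, so $\iprod{v,\hat x}=\lim\varphi(v,w^i)\ge\varphi(v,\hat w)$. Uniqueness gives $\hat x=x(\hat w)$, and continuity follows from the compactness of $X$.

Two distinct affine maps on a segment agree in at most one point. Hence $x(\cdot)$ is piecewise affine on $[w,w']$, with each piece among the maps above, and
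\[
\|x(w)-x(w')\|\le\min\{\sqrt n,\ \|w-w'\|/\sigma\}.
\]
The continuous piecewise linear function $\varphi(\cdot,w)-\varphi(\cdot,w')$ has gradient $x(w)-x(w')$ at $v$. This holds for almost every $v$, which proves the Lipschitz bound. Clearly $\varphi(0,\cdot)=0$.

(c) Let $w\ne w'$ lie in the stated set, and put $w'':=w+\frac d2\frac{w-w'}{\|w-w'\|}\in W$. Concavity and (b) give
\[
\frac{\varphi(v,w')-\varphi(v,w)}{\|w'-w\|}\le\frac{\varphi(v,w)-\varphi(v,w'')}{d/2}\le\frac{2\sqrt n\|v\|}{d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
In scaled variables, \eqref{eq:coco} for $x_k$ and $x_{k-1}$ reads $\|\gamma+\beta p\|^2\le(\alpha+\beta)S$. Hence $S\ge0$ and
\[
\|\gamma\|^2=\|\gamma+\beta p\|^2-2\beta S+\beta^2\|p\|^2\le\alpha S+\beta^2\|p\|^2 .
\]
Since $\sqrt{\tau_1}(v'-v)=-(\Delta p+\gamma)$, inequality \eqref{eq:mono} for consecutive iterates becomes
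\[
\iprod{\Delta p+\gamma,p'}+\iprod{q'-\tilde K\Delta p,\Delta q}\le0 .
\]
We have $2\iprod{\Delta p,p'}=\|p'\|^2-\|p\|^2+\|\Delta p\|^2$, and the same identity holds for $q$. Also, $\iprod{\gamma,p'}=\iprod{\gamma,\Delta p}+S-\beta\|p\|^2$. Substituting these gives \eqref{eq:E1}.

By \eqref{eq:steps}, we have $2S\ge4\|\gamma\|^2-4\beta^2\|p\|^2$ and $2\eta\|\Delta p\|\|\Delta q\|\le\frac35\|\Delta p\|^2+\frac56\|\Delta q\|^2$. Then \eqref{eq:E2} follows from
\begin{multline*}
\tfrac25\|\Delta p\|^2+2\iprod{\gamma,\Delta p}+4\|\gamma\|^2-\tfrac16\|\Delta p+\gamma\|^2-\tfrac1{20}\|\Delta p\|^2\\
=\tfrac{11}{60}\|\Delta p\|^2+\tfrac53\iprod{\gamma,\Delta p}+\tfrac{23}6\|\gamma\|^2\ge0,
\end{multline*}
where the last step uses $\frac{11}{60}\cdot\frac{23}6>(\frac56)^2$.

For \eqref{eq:A}, we use smoothness, the identity $g_k=-v'-u'/\tau_1$, and \eqref{eq:basic} at iteration $k+1$:
\[
f(x')-f(x)\le\iprod{v',x-x'}-(1-\tfrac\alpha2)\|p'\|^2\le\iprod{y',w-w'}-(1-\tfrac\alpha2)\|p'\|^2 .
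\]
Therefore
\[
A'-A\le-(1-\tfrac\alpha2)\|p'\|^2+\iprod{z,q}-\tfrac12\|q\|^2+\tfrac12\|q'\|^2 .
\]
The last three terms sum to at most $\frac12\|z\|^2+\frac12\|q'\|^2=\iprod{z,q'}+\frac12\|\tilde K\Delta p\|^2$.

Finally, $\Gamma'-\Gamma=T'-T-\iprod{z,q'}-\iprod{y,w'-w}$. Proposition~\ref{prop:value}(a) bounds $-\iprod{y,w'-w}$ by $\varphi(v,w)-\varphi(v,w')$, which proves \eqref{eq:Gam}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pot}]
Let $h:=\|\tilde K\Delta p\|$, so that $\iprod{z,q'}\ge\|q'\|^2-h\|q'\|$. Since $1\le\omega\le\frac32$, inequalities \eqref{eq:A} and \eqref{eq:Gam} imply
\begin{equation}\label{eq:master}
\begin{aligned}
V'-V\le{}&\bigl[\chi-\omega(1-\tfrac\alpha2)\bigr]\|p'\|^2-\chi\|p\|^2-(2-\omega)\|q'\|^2\\
&+h\|q'\|+\tfrac\omega2h^2+2e+\frac\kappa{\mu^2}(E'-E).
\end{aligned}
\end{equation}

\emph{Regime (I).} Split the error as
\begin{align*}
e={}&\bigl[\varphi(\tilde v',w')-\varphi(\tilde v',0)-\varphi(\tilde v,w')+\varphi(\tilde v,0)\bigr]\\
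&+\bigl[\varphi(\tilde v,w')-\varphi(\tilde v,w)-\varphi(v,w')+\varphi(v,w)\bigr].
\end{align*}
Applying Proposition~\ref{prop:value}(b) to each bracket gives
\[
e\le\frac{\|\tilde v'-\tilde v\|\|w'\|+\|\tilde v-v\|\|w'-w\|}{\sigma}
=\frac{\|\Delta p+2\gamma\|\|q'\|+\|p\|\|\Delta q\|}{2\mu}.
\]
Put $a:=\|\Delta p\|/\mu$, $b:=\|\Delta q\|/\mu$ and $U:=S/\mu^2+\|p\|^2$. Since $\mu\le\eta\le\zeta\le\frac1{20}$, we have $h\le\zeta^2a$. Since $\beta\le\alpha\le\zeta^2$ and $\theta<1$, we also have
\[
\|\gamma\|^2/\mu^2\le\alpha S/\mu^2+\beta\theta\|p\|^2\le\zeta^2U .
\]
Young's inequality and \eqref{eq:E1} now give
\begin{align*}
h\|q'\|+\tfrac\omega2h^2&\le\zeta^2(a^2+\|q'\|^2),\\
2e&\le\tfrac12\bigl(a^2+b^2+\|p\|^2+\|q'\|^2\bigr)+\zeta\bigl(U+\|q'\|^2\bigr),\\
(E'-E)/\mu^2&\le-(1-2\zeta)(a^2+b^2)+\zeta U-2S/\mu^2+2\theta\|p\|^2 .
\end{align*}
Insert these into \eqref{eq:master}. Using $\frac12\le\kappa\le0.6$ and $1-\theta=20\zeta$, the resulting coefficients are bounded as follows:
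\[
\begin{array}{ll}
a^2\text{ and }b^2:&\zeta^2+\frac12-\kappa(1-2\zeta)=4\zeta^2-\frac\zeta2\le0,\\[3pt]
S/\mu^2:&\zeta+\kappa\zeta-2\kappa\le0,\\[3pt]
\|p\|^2:&\frac12+\zeta+\kappa\zeta+(1+3\zeta)\theta-\chi\le0,\\[3pt]
\|p'\|^2:&\chi-\omega+\frac34\zeta^2=-5.4\,\zeta+\frac34\zeta^2\le-5\zeta,\\[3pt]
\|q'\|^2:&-(2-\omega)+\frac12+\zeta+\zeta^2=-9\zeta+\zeta^2\le-5\zeta .
\end{array}
\]
Hence $V'-V\le-5\zeta E'=-\frac{1-\theta}4E'$.

\emph{Regimes (II) and (III).} Here $\tilde v=v$, so
\[
e=\bigl[\varphi(v',w')-\varphi(v',\tilde w')-\varphi(v,w')+\varphi(v,\tilde w')\bigr]+e_0,
\qquad e_0:=\varphi(v,\tilde w)-\varphi(v,\tilde w').
\]
The bracket is at most $\|v'-v\|\|w'\|/\nu=\|\Delta p+\gamma\|\|q'\|/\mu$. In regime (II), this is Proposition~\ref{prop:value}(b). In regime (III), the bracket is zero if $\|w'\|\le d/2$. Otherwise it is at most $\sqrt n\|v'-v\|$, and $\sqrt n\le\|w'\|/\nu$.

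Since $\mu^2\le\eta^2\le\frac12$, we have $h^2\le\|\Delta p\|^2/(4\mu^2)$. Young's inequality gives
\[
h\|q'\|+\frac{h^2}2\le\frac{\|q'\|^2}4+\frac{3\|\Delta p\|^2}{8\mu^2},\qquad
\frac{2\|\Delta p+\gamma\|\|q'\|}\mu\le\frac{\|q'\|^2}2+\frac{2\|\Delta p+\gamma\|^2}{\mu^2}.
\]
In both regimes $\kappa\ge12$, so \eqref{eq:E2} absorbs the terms containing $\Delta p$. Then \eqref{eq:master} yields
\begin{equation}\label{eq:crude}
V'-V\le-\tfrac14E'-\bigl[\tfrac12-\kappa\theta(2+4\beta)\bigr]\|p\|^2-\tfrac\kappa6b^2+2e_0,
\qquad b=\|\Delta q\|/\mu .
\end{equation}
Note that $\beta=\theta\mu^2\le\frac1{100}$. In regime (II), $e_0=0$ and $\kappa\theta(2+4\beta)\le12\cdot2.04/50<\frac12$. This completes the proof of (a).

In regime (III), $\kappa\theta(2+4\beta)\le\frac14$. Proposition~\ref{prop:value}(c) and the nonexpansiveness of $\Pi_B$ give $e_0\le\|v\|\|w'-w\|/\nu\le(\sqrt{\tau_1}G+\|p\|)\,b$. Consequently,
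\[
2e_0\le\tfrac14\|p\|^2+120\,\theta\tau_1G^2+\Bigl(4+\frac1{120\,\theta}\Bigr)b^2 .
\]
For $\theta\le\frac1{400}$, we have $4+\frac1{120\theta}\le\frac1{54\theta}=\frac\kappa6$. Thus \eqref{eq:crude} proves (b).

\emph{Part (c).} Let $Z_k:=(\sqrt{\tau_1}G+\|p_k\|)\|q_k\|/\mu$. Both $\|v_k\|$ and $\|\tilde v_k\|$ are at most $G+\|u_k\|/\tau_1$, so Proposition~\ref{prop:value} gives
\[
|T_k|\le Z_k,\qquad \iprod{y_k,w_k}\le\varphi(v_k,w_k)-\varphi(v_k,0)\le Z_k .
\]
In regime (III), these bounds use $T_k=0$ and Proposition~\ref{prop:value}(c) when $\|w_k\|\le d/2$, and the constant $\sqrt n$ in Proposition~\ref{prop:value}(b) otherwise. By definition,
\begin{equation}\label{eq:Vform}
V_k=\omega f(x_k)-(2-\omega)\iprod{y_k,w_k}+2T_k+\tfrac\omega2\|q_k\|^2+\chi\|p_k\|^2+\frac\kappa{\mu^2}E_k .
\end{equation}
We have $3Z_k\le\frac{9\tau_1G^2}{2\mu^2}+\frac12\|q_k\|^2+\frac3{2\mu}E_k$, and $\kappa\ge\frac32\mu$ in every regime. Hence
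\[
V_k\ge\omega f(x_k)-\frac{9\tau_1G^2}{2\mu^2}.
\]
Similarly, $2Z_1\le\tau_1G^2/\mu^2+\|q_1\|^2+E_1/\mu$ and $\chi\le\frac32$ give
\[
V_1+\tfrac14E_1\le\omega f(x_1)+|\iprod{y_1,w_1}|+\frac{\tau_1G^2+(\kappa+\mu+2\mu^2)E_1}{\mu^2}.
\]
Subtracting the two bounds proves (c), because $f(x_1)-f(x_k)\le\sqrt nG$ and $\mu+2\mu^2\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The hypotheses place us in regime (I) or (II), where $\kappa\le12$. Summing Proposition~\ref{prop:pot}(a) and applying part (c), we get $\frac{1-\theta}4\sum_{k\ge1}E_k\le D(\sigma,12)$. Now \eqref{eq:RE} gives \eqref{eq:sum}. Moreover,
\[
\frac N2\min_{k\le N}R_k\le\sum_{k>N/2}R_k\to0,
\]
which together with \eqref{eq:cs} proves the $o(N^{-1/2})$ rate.

Suppose now that $f$ is quadratic. We use the following theorem of Robinson \cite{Rob}. If the graph of a set-valued map $\mathcal T$ is a finite union of polyhedra and $\mathcal T^{-1}(0)\ne\emptyset$, then there are $C_0,\delta>0$ such that $\operatorname{dist}(\xi,\mathcal T^{-1}(0))\le C_0\|s\|$ whenever $s\in\mathcal T(\xi)$ and $\|s\|\le\delta$. This applies to the KKT map
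\[
\mathcal T(x,y)=\bigl(\nabla f(x)+K^\top y+N_X(x)\bigr)\times\bigl(-Kx-r+N_Y(y)\bigr),
\]
and $(s_k^x,s_k^y)\in\mathcal T(x_k,y_k)$. Thus, for large $k$, some KKT pair $(x_k^*,y_k^*)$ lies within $O(\sqrt{E_k})$ of $(x_k,y_k)$. Here and below, implied constants are independent of $k$.

Let $v_k^*:=-\nabla f(x_k^*)$. The vectors $v_k-v_k^*$, $\tilde v_k-v_k^*$ and $w_k$ are all $O(\sqrt{E_k})$. Applying Proposition~\ref{prop:value}(a) to the KKT pair and to the iterate gives
\begin{align*}
\iprod{v_k^*,x_k-x_k^*}&\le\varphi(v_k^*,w_k)-\varphi(v_k^*,0)\le\iprod{y_k^*,w_k},\\
\iprod{y_k,w_k}&\le\varphi(v_k,w_k)-\varphi(v_k,0)\le\iprod{v_k,x_k-x_k^*}.
\end{align*}
The last term of each line differs from the first term of the other by $O(E_k)$. Hence all six terms equal $\iprod{y_k,w_k}+O(E_k)$. By Proposition~\ref{prop:value}(b) and smoothness,
\[
T_k=\iprod{y_k,w_k}+O(E_k),\qquad f(x_k)=f(x_k^*)-\iprod{y_k,w_k}+O(E_k).
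\]
Substituting into \eqref{eq:Vform}, we obtain $V_k=\omega f(x_k^*)+O(E_k)$.

The function $f$ takes finitely many values at KKT points. Indeed, if two such points $x,x'$ lie in the relative interior of the same face of $P(0)$, then both gradients are orthogonal to $x'-x$, and
\[
f(x')-f(x)=\tfrac12\iprod{\nabla f(x)+\nabla f(x'),x'-x}=0 .
\]
Since $V_k$ decreases to a finite limit $V_\infty$ and $E_k\to0$, it follows that $\omega f(x_k^*)=V_\infty$ for large $k$. Then Proposition~\ref{prop:pot}(a) gives
\[
V_k-V_\infty=O(E_k)=O(V_{k-1}-V_k).
\]
Thus $V_k-V_\infty$ decays geometrically, and so does $E_k$. The same is then true of $R_k$, of $u_k$, and of $y_k-y_{k-1}=\tau_2(w_k-K(u_k-u_{k-1}))$. Therefore $(x_k,y_k)$ converges R-linearly. Its limit is a KKT pair because $\mathcal T$ has a closed graph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slater}]
We have $\theta=4\ell n/(\tau_2d^2)\le\frac1{400}$, so regime (III) applies. Parts (b) and (c) of Proposition~\ref{prop:pot} give
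\[
\sum_{k=1}^NE_k\le4D+480\,N\theta\tau_1G^2,
\]
and the first claim follows from \eqref{eq:RE}.

If $x_0\in P(0)$ and $y_0=0$, then $y_1=0$, $\|u_1\|\le\tau_1G$ and $w_1=Ku_1$. Hence $E_1\le\frac32\tau_1G^2$, and
\[
D\le2\sqrt nG+\bigl(9+\tfrac32\kappa\bigr)\frac{\theta G^2}\ell
=2\sqrt nG+\bigl(9\theta+\tfrac16\bigr)\frac{G^2}\ell\le2\sqrt nG+\frac{G^2}\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All three instances embed one scalar oscillation. Let $s,\Lambda>0$ satisfy $b:=\tau_1\tau_2s^2\le\frac12$, and choose $\vartheta\in(0,\pi)$ with $2\cos\vartheta=2-b$. Define
\[
\lambda_k:=\Lambda\cos\bigl((k+\tfrac12)\vartheta\bigr)\quad(k\ge-1),\qquad
\pi_k:=\frac{(1+b)\lambda_{k-1}-\lambda_k}{\tau_1s}\quad(k\ge0).
\]
Then $\lambda_{-1}=\lambda_0$ and $\lambda_{k+1}=(2-b)\lambda_k-\lambda_{k-1}$. Direct substitution shows that, for $k\ge1$,
\begin{equation}\label{eq:osc}
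\pi_k=\pi_{k-1}+\tau_2s(2\lambda_{k-1}-\lambda_{k-2}),\qquad
\lambda_k=\lambda_{k-1}-\tau_1(-\tau_2s^2\lambda_{k-1}+s\pi_k).
\end{equation}
Put $\delta_k:=\lambda_k-\lambda_{k-1}$. Then $|\delta_k|\le\Lambda\sqrt b$, so $|\pi_k|\le2\Lambda\sqrt{\tau_2/\tau_1}$. The identity $\delta_k^2+b\lambda_k\lambda_{k-1}=\Lambda^2\sin^2\vartheta$ gives
\[
\Lambda^2b\bigl(1-\tfrac b4\bigr)=\delta_k^2+b\lambda_k^2-b\lambda_k\delta_k\le\bigl(1+\tfrac{\sqrt b}2\bigr)(\delta_k^2+b\lambda_k^2),
\]
and therefore $\delta_k^2+b\lambda_k^2\ge\Lambda^2b/2$.

In each instance we take $2\rho=\tau_2s^2$, so that $f$ has Hessian $-\tau_2s^2\,\mathrm{Id}$ and $\tau_1L=b\le\frac12$. We choose a KKT pair $(x_*,y_*)$, index sets $I$ and $J$, and unit vectors $\xi$ and $\psi$ supported on $I$ and $J$, respectively, such that
\[
(K\xi)_J=s\psi_J,\qquad(K^\top\psi)_I=s\xi_I,\qquad(Kx_*+r)_J=0,\qquad(\nabla f(x_*)+K^\top y_*)_I=0 .
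\]
Set $x_k=x_*+\lambda_k\xi$ and $y_k=y_*+\pi_k\psi$. By \eqref{eq:osc}, these are the iterates of \eqref{eq:pdhg}, provided that they lie in $X\times Y$ and that the projections keep the coordinates outside $I$ and $J$ fixed. In that case, $s_k^x=-(1+b)\delta_k\xi/\tau_1$ and $(w_k)_J=s\lambda_k\psi_J$. Hence
\begin{equation}\label{eq:low}
R_k\ge\frac{\delta_k^2+b\lambda_k^2}{\tau_1}\ge\frac{\tau_2s^2\Lambda^2}2\qquad(k\ge1).
\end{equation}

(a) Let $(J,I)$ attain the minimum in \eqref{eq:sigma}. Take $s=\sigma$, and let $\xi,\psi$ be corresponding singular vectors of $K_{JI}$, extended by zeros. Let $x_*$ equal $\frac12$ on $I$ and $0$ elsewhere, and let $y_*$ equal $1$ on $J$ and $0$ elsewhere. Choose $r$ so that $Kx_*+r$ equals $0$ on $J$ and $-1$ elsewhere. This makes $x_*$ feasible, since all rows outside $J$ are inequalities. Choose $c$ so that $\nabla f(x_*)+K^\top y_*$ equals $0$ on $I$ and $1$ elsewhere.

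For small $\Lambda$, the points $(x_k,y_k)$ lie in $X\times Y$. Every coordinate outside $I$ and $J$ is negative before projection, and so it stays at zero. Thus \eqref{eq:low} applies.

(b) Let $s=\sqrt{\ell/\tau_2}$, $\xi=\one/\sqrt n$ and $x_*=\frac12\one$. Take one equality row $K=s\xi^\top$, with $r=-Kx_*$, $c=0$, $y_*=0$ and $\psi=1$. Here $I$ and $J$ contain all indices. Since $W=[-s\sqrt n/2,\,s\sqrt n/2]$, Slater's condition holds with $d=s\sqrt n/2$. For $\Lambda=\sqrt n/2$, every $x_k$ lies in $X$, and \eqref{eq:low} gives $R_k\ge\ell n/8$.

(c) Let $s=\sqrt{\ell/\tau_2}$ and $x_*=\frac12\one$. Let $\xi$ have $n/2$ entries equal to $1/\sqrt n$ and $n/2$ entries equal to $-1/\sqrt n$. Take the two inequality rows
\[
K_\pm=\frac{2d}n\one^\top\pm\frac s{\sqrt2}\,\xi^\top,
\]
together with
\[
r=-Kx_*,\qquad\psi=\frac{(1,-1)}{\sqrt2},\qquad y_*=\frac{\bar G\sqrt n}{8d}(1,1),\qquad c=-K^\top y_* .
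\]
Again $I$ and $J$ contain all indices. The point $x=0$ has slack $d$ in both rows. We have $\|K\|^2=\max\{8d^2/n,\,s^2\}=8d^2/n$, so \eqref{eq:steps} holds. Also, $G\le\|c\|+\ell\sqrt n/2\le\bar G$, because $\|c\|=\bar G/2$. Choose
\[
\Lambda^2=\frac n{128}\min\Bigl\{1,\ \frac{\tau_1\bar G^2}{\tau_2d^2}\Bigr\}.
\]
Then $\Lambda\le\sqrt n/2$, so $x_k\in X$. Moreover, $|\pi_k|/\sqrt2\le\Lambda\sqrt{2\tau_2/\tau_1}\le\bar G\sqrt n/(8d)$, so $y_k\ge0$. Now \eqref{eq:low} gives $R_k\ge\ell\Lambda^2/2$, which is the stated bound.
\end{proof}

\end{document}
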